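# One Forecast for Every Capacity: The Exact Limit of Loss-Based Training in Operating-Room Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent thesis on operating-room (OR) allocation shows, for two specialties and one period, that decision-focused training can recover the optimal allocation at the capacity used in training. We ask how well any training loss can do when one forecast must serve every capacity. We study one period and $S$ specialties with distinct values, and judge a forecast by its largest regret over capacities. Demand is bounded, and each specialty has a sure backlog covering the fluctuations of those ranked above it.

We allow every loss that is a difference of convex functions of the $S-1$ forecasts that determine the allocation. This includes squared loss and the decision loss averaged over any capacity distribution. With unlimited data, and in the worst case over values and demand laws, the best such loss exceeds the minimax regret by a factor of exactly

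$$\alpha_S=1+\gamma_{S-1},\qquad \gamma_0=0,\quad \gamma_i=\tfrac12\Big(\gamma_{i-1}+\sqrt{\gamma_{i-1}^2+4}\Big).$$

Thus $\alpha_2=2$, $\alpha_3=(3+\sqrt5)/2$, and $\alpha_S=1+\sqrt{2S}-o(1)$. An explicit quantile loss attains this factor. Squared loss and the single-capacity decision loss attain no finite factor. The lower bound uses finitely supported demand laws and, for $S\ge3$, widely separated values.

# Chapter 1. Introduction

Hospitals divide OR time among specialties before demand is known. A common procedure forecasts demand and passes the forecast to a deterministic allocation model. The source thesis [T] compares two ways to train the forecast. Squared loss targets the conditional mean and can leave a regret that more data do not remove. Decision-focused training removes this regret in a two-class, single-period model, provided the predictor class is rich enough [T, Theorem 5.1].

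## 1.1 Setting and Research Problem

That guarantee concerns one capacity, and the optimal forecast moves when capacity moves. If capacity is known at forecasting time, the hospital can retrain or use it as a feature. Otherwise, as when rooms open or close after the forecast is issued, one forecast has to serve several capacities.

A natural repair is to change the loss, for instance by averaging the decision loss over capacities. We ask whether some loss extends the consistency theorem of [T] to this setting, and if not, how close the best loss comes.

## 1.2 Contributions

First, under a backlog assumption, we determine the best worst-case approximation to the minimax regret over all difference-of-convex losses without auxiliary outputs. It is $\alpha_S$, and quantile regression at explicit levels attains it (Theorems 4.1 and 4.2). The lower bound allows nonconvex losses that couple the specialties.

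Second, for two specialties with enough sure low-priority demand, we identify the minimax forecast as a superquantile and compute its regret (Proposition 5.1). No training method can go below this floor.

Third, without any backlog assumption, we find the exact share of the optimal single-period value that one forecast can guarantee over a bounded capacity range (Proposition 5.2). The regret results also extend to any horizon when rewards are proportional to waiting costs (Proposition 5.3).

# Chapter 2. Related Work

Two lines of research meet here. One asks which decisions a point forecast can induce, and the other asks which statistics a loss can target.

## 2.1 Point forecasts for optimization

Donti et al. (2017) and Elmachtoub and Grigas (2022) train predictions by their downstream cost. Homem-de-Mello et al. (2024), Schutte et al. (2025), and Er and Liu (2025) give conditions under which a single scenario induces an optimal decision. Like [T], these works fix the downstream problem. In our model every capacity has an optimal forecast, and the difficulty is to share one forecast among them.

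Disser et al. (2017) pack a knapsack of unknown capacity by choosing a packing order. Here the optimizer fixes the order and the forecaster chooses quantities. Agarwal and Zhang (2022) minimize the largest regret over a family of learning problems, and Proposition 4.4 applies that principle. Reserving capacity up to a demand quantile goes back to Littlewood (1972).

## 2.2 Statistics that a loss can target

The superquantile, also called conditional value-at-risk (Rockafellar and Uryasev, 2002), is not the minimizer of any expected loss (Weber, 2006; Gneiting, 2011). It can be targeted jointly with a quantile (Fissler and Ziegel, 2016). Kou and Peng (2016) advocate the median of the tail as a substitute. Finocchiaro et al. (2021) bound the dimension that consistent convex surrogates need.

These results concern exact consistency. Ours give the optimal approximation factor when exact consistency fails. For two specialties the optimal loss targets Kou and Peng's tail median. We know of no earlier version of the factor $\alpha_S$ or of its lower bound.

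# Chapter 3. The Model

We use the single-period model of [T, Section 5.3] with $S\ge2$ specialties, and write $n=S-1$. A unit of service in specialty $s$ is worth $\nu_s$, its reward plus the waiting cost saved. We assume $\nu_1>\dots>\nu_S>0$. Set $\nu_{S+1}=0$ and $p_s=\nu_{s+1}/\nu_s$.

## 3.1 Deterministic Setting

Given a forecast and a capacity $M$, the optimizer serves the specialties in order of value. As in [T], the last specialty receives whatever remains. The allocation therefore depends only on the first $n$ forecasts $x\in\mathbb R_+^n$:

$$q_s(x,M)=\min\Big\{x_s,\Big(M-\sum_{i<s}x_i\Big)^+\Big\}\quad(s\le n),\qquad q_S(x,M)=\Big(M-\sum_{i\le n}x_i\Big)^+ .$$

## 3.2 Stochastic Setting

Demand $D$ is nonnegative and integrable. We fix one context, so its law is the conditional law in [T]. Up to a term that does not depend on the decision, an allocation $q$ has expected value

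$$\Phi(q)=\sum_{s=1}^S G_s(q_s),\qquad G_s(y)=\nu_s\,\mathbb E\min(D_s,y).$$

Let $W(M)$ be the maximum of $\Phi$ over allocations of total $M$. Define

$$\operatorname{reg}_M(x)=W(M)-\Phi(q(x,M)),\qquad \operatorname{Reg}(x)=\sup_{M\ge0}\operatorname{reg}_M(x),\qquad \operatorname{Reg}^*=\inf_{x\ge0}\operatorname{Reg}(x).$$

**Assumption 3.1 (Backlog).** Each $D_s$ lies in a known interval $I_s=[b_s,b_s+\Delta_s]$ with $\Delta_s>0$. Moreover, $b_{j+1}\ge\Delta_1+\dots+\Delta_j$ for $j\le n$.

This describes waitlists that are long compared with their uncertainty. Demands may be dependent and may have atoms. Write $\mathcal X=I_1\times\dots\times I_n$ and $M_j=\sum_{s\le j}(b_s+\Delta_s)$.

# Chapter 4. Methodology: Training Losses and Their Optimal Factor

## 4.1 Regret in terms of capacity prices

If capacity costs $\lambda\ge0$ per unit, reserving $y$ units for specialty $s$ loses

$$g_s(y;\lambda)=\sup_{z\ge0}\{G_s(z)-\lambda z\}-\{G_s(y)-\lambda y\}.$$

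This quantity is nonnegative and convex in each argument separately. For $j=1,\dots,S$, put

$$\Gamma_j(x)=\sum_{s\le\min(j,n)}g_s(x_s;\nu_{j+1}).$$

**Proposition 4.1 (Price representation).** For every demand law, $\operatorname{Reg}(x)\le\max_j\Gamma_j(x)$. Under Assumption 3.1, projecting $x$ onto $\mathcal X$ does not increase any $\operatorname{reg}_M$, and for $x\in\mathcal X$,

$$\operatorname{reg}_{M_j}(x)=\Gamma_j(x),\qquad \operatorname{Reg}(x)=\max_j\Gamma_j(x).$$

Under the assumption, then, only $S$ capacities matter. Since $b_1$ is unrestricted, $M_S/M_1$ can be arbitrarily close to one. The results of this chapter do not need a large relative uncertainty in capacity.

## 4.2 Admissible losses

For the rest of this chapter, Assumption 3.1 is in force.

**Definition 4.1.** A loss $\ell(x,d)$ is *admissible* if it is bounded and Borel, and each $\ell(\cdot,d)$ is a difference of two continuous convex functions on $\mathcal X$. It may depend on the values and the intervals, but not on the demand law.

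Its *factor* $\alpha(\ell)$ is the least $\alpha\ge1$ such that

$$\operatorname{Reg}(x)\le\alpha\operatorname{Reg}^*$$

for every demand law on $I_1\times\dots\times I_S$ and every minimizer $x$ of the risk $\mathbb E\,\ell(\cdot,D)$ over $\mathcal X$. If there is no such $\alpha$, the factor is infinite.

Factor one means consistency for the minimax forecast. The class contains squared, Huber and quantile losses, and it is closed under linear combinations.

It also contains the decision loss of [T] averaged over any capacity distribution. To see this, put $m_s=\min(x_1+\dots+x_s,M)$, with $m_0=0$ and $m_S=M$. Then

$$\min(d_s,q_s)=\min(d_s+m_{s-1},m_s)-m_{s-1}.$$

Both terms on the right are concave in $x$ and bounded uniformly in $M$, so they can be averaged over $M$.

**Proposition 4.2.** Squared loss has infinite factor. So does the decision loss at any single capacity.

## 4.3 The optimal factor

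Let $\gamma_0=0$, let $\gamma_i>0$ solve $\gamma_i-1/\gamma_i=\gamma_{i-1}$, and put $\alpha_S=1+\gamma_{S-1}$.

**Theorem 4.1 (Upper bound).** Let Assumption 3.1 hold, and set $\lambda_s=\nu_{s+1}/(1+\gamma_{S-s})$. For all values $\nu_1>\dots>\nu_S>0$, the quantile loss

$$\ell(x,d)=\sum_{s\le n}\Big[(\nu_s-\lambda_s)(d_s-x_s)^++\lambda_s(x_s-d_s)^+\Big] \tag{4.1}$$

has factor at most $\alpha_S$.

**Theorem 4.2 (Lower bound).** Let Assumption 3.1 hold, and let $\ell$ be admissible.

(i) If $p_1+\dots+p_n<1$, which always holds for $S=2$, then $\alpha(\ell)\ge2$.

(ii) If $\nu_s\ge\rho\,\nu_{s+1}$ for all $s\le n$, where $\rho\ge S$, then

$$\alpha(\ell)\ge\frac{\rho-1}{\rho+1}\,\alpha_S .$$

Letting $\rho\to\infty$ gives the main conclusion:

$$\sup_\nu\ \inf_{\ell\text{ admissible}}\alpha(\ell)=\alpha_S .$$

The first values are $2,\ 2.618,\ 3.095,\ 3.496$. The identity $\gamma_i^2-\gamma_{i-1}^2=2-\gamma_i^{-2}$ gives $\gamma_i^2\ge i$, and then $2n-\sum_{i\le n}1/i\le\gamma_n^2\le2n$. Hence $\alpha_S=1+\sqrt{2S}-o(1)$.

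The lower bound has a simple source. Some demand laws have $\operatorname{Reg}^*=0$, and a loss can be exact on all of them only if it has a kink at the observed demand. At small scales the kink dominates, so the loss behaves like a quantile loss. Underforecasts then accumulate across specialties, while an overforecast is costly when the next specialty is short of capacity. The recursion for $\gamma_i$ balances these two errors.

The hard laws depend on the loss and have nearby atoms. Theorem 4.2 therefore bounds a ratio of regrets. An absolute floor appears in Section 5.1.

## 4.4 Value asymmetry and a two-step alternative

A large factor requires values spread over many scales. Let $m$ be the number of distinct integers among $\lfloor\log_2\nu_s\rfloor$, $s=2,\dots,S$. Call a loss *separable* if it has the form $\sum_s\ell_s(x_s,d_s)$.

**Proposition 4.3.** Under Assumption 3.1, for every value vector, every separable admissible loss has factor at least $\max\{2,\sqrt{m/3}\}$. The loss (4.1) with $\lambda_s=\nu_{s+1}/(4\sqrt m)$ has factor at most $1+5\sqrt m$.

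The obstruction lies in minimizing one expected loss over the forecasts alone. It disappears if the marginal laws are estimated first.

**Proposition 4.4.** Under Assumption 3.1, let $\hat x$ minimize $\max_j\Gamma_j$ over $\mathcal X$ for the empirical law of $N$ independent observations. Then

$$\mathbb E\operatorname{Reg}(\hat x)\le\operatorname{Reg}^*+N^{-1/2}\sum_{s\le n}\nu_s\Delta_s .$$

# Chapter 5. The Two-Class Instance and Extensions

## 5.1 The minimax forecast in closed form

Take $S=2$ and $p=\nu_2/\nu_1$. The superquantile of $D_1$, the mean of its upper $p$-tail, is

$$c=\min_{z\ge0}\big\{z+p^{-1}\mathbb E(D_1-z)^+\big\}.$$

The minimum is attained at a $(1-p)$-quantile $z_p$ (Rockafellar and Uryasev, 2002).

**Proposition 5.1 (Regret floor).** Let $D_1$ be any integrable demand, and suppose $D_2\ge c-z_p$ almost surely. Then $c$ is a minimax forecast, and

$$\operatorname{Reg}^*=\nu_1\mathbb E(D_1-c)^+,\qquad \operatorname{Reg}(\mathbb ED_1)=\nu_1\mathbb E(D_1-\mathbb ED_1)^+ .$$

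The floor is positive whenever $D_1$ has a density. Consider normal $D_1$, neglecting truncation at zero. At value ratios $4$, $2$ and $1.5$, the floor is about 12%, 30% and 46% of the mean's worst-case regret. The share tends to 100% as the ratio tends to one.

Under Assumption 3.1, the optimal loss (4.1) targets the $(1-p/2)$-quantile. Up to terms free of $x$, it equals the average of the decision losses at $M_1$ and $M_2$. Training at these two capacities thus lowers the factor from infinity to 2, and no other capacity distribution lowers it further.

## 5.2 A bounded capacity range without backlog

**Proposition 5.2 (Share of the optimal value).** Let $M_0>0$, $L>1$ and $\sigma=(1+\sqrt{4L-3})/2$. For every $S$ and every demand law, some forecast satisfies

$$\Phi(q(x,M))\ge W(M)/\sigma\qquad\text{for all }M\in[M_0,LM_0].$$

No smaller constant works for all values and laws, even when $S=2$.

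If capacity may double, $\sigma$ is the golden ratio.

## 5.3 The general horizon

Take $T$ periods with capacities $B^1,\dots,B^T\ge0$ and no surgeon constraints. As in [T], service in period $t$ is worth $r_s+(T-t+1)\beta_s$. Assume $r_s=\kappa\beta_s$ for a common $\kappa\ge0$, and $\beta_1>\dots>\beta_S>0$. The optimizer serves the forecast in priority order and gives the remainder to specialty $S$.

**Proposition 5.3.** In this proportional model, the largest regret of $x$ over all capacity vectors equals $\operatorname{Reg}(x)$ with $\nu_s=r_s+T\beta_s$. Every averaged multi-period decision loss is an averaged single-period decision loss. Theorems 4.1 and 4.2 and Proposition 5.1 therefore hold at every horizon, under their stated assumptions.

# Chapter 6. Conclusion

The consistency theorem of [T] cannot be extended to unknown capacity by choosing a better admissible loss. Under the backlog assumption, the best worst-case factor is $\alpha_S$, and ordinary quantile regression reaches it. Estimating the marginals first avoids the obstruction. We have not determined the exact factor for each fixed value vector when $S\ge3$, or treated surgeon constraints and nonproportional waiting costs.

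# Appendix A. Proofs of Results in Chapter 4

**Proof of Proposition 4.1.** For any allocation $q$ of total $M$ and any $\lambda\ge0$,

$$W(M)-\Phi(q)\le\sum_{s=1}^S g_s(q_s;\lambda). \tag{A.1}$$

Equality holds if the functions $G_s(z)-\lambda z$ have maximizers that sum to $M$.

Take $q=q(x,M)$. Let $j$ be the first index with $x_1+\dots+x_j\ge M$, or $j=S$ if there is none. Let $\mu\in[0,\nu_j]$ be the right derivative of $G_j$ at $q_j$, and choose $\lambda=\max(\mu,\nu_{j+1})$. The terms with $s>j$ vanish.

- If $\mu\ge\nu_{j+1}$, the $j$th term vanishes too. Convexity in $\lambda$ on $[\nu_{j+1},\nu_j]$ bounds the rest by $\max(\Gamma_{j-1},\Gamma_j)$, where $\Gamma_0=0$.
- Otherwise $j\le n$, and $g_j(\cdot;\lambda)$ is nondecreasing beyond $q_j$. Since $q_j\le x_j$, the sum is at most $\Gamma_j$.

Now let Assumption 3.1 hold. Raising $x_s$ to $b_s$ moves capacity from lower values to sure demand of value $\nu_s$. Lowering $x_s$ to $b_s+\Delta_s$ releases capacity that is never used. This proves the claim about projection.

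Let $x\in\mathcal X$, $j\le n$, $M=M_j$ and $\lambda=\nu_{j+1}$. Then $q_s=x_s$ for $s\le j$, $q_{j+1}\in[0,b_{j+1}]$, and later coordinates vanish. So the right side of (A.1) is $\Gamma_j(x)$. Maximizers $z_s$ can be chosen in $I_s$ for $s\le j$, anywhere in $[0,b_{j+1}]$ for $s=j+1$, and zero afterwards. They can therefore sum to $M_j$, which gives equality. For $j=S$, use $\lambda=0$ and $z_s=b_s+\Delta_s$, noting that $q_S\ge z_S$. ∎

**Lemma A.1 (Laws with zero regret).** Let Assumption 3.1 hold and let $a\in\mathcal X$. Suppose that $D_s\le a_s$ almost surely and $\mathbb P(D_s=a_s)\ge p_s$ for all $s\le n$. Then $a$ is the only point of $\mathcal X$ with $\operatorname{Reg}=0$. It is therefore the unique risk minimizer of every loss with finite factor.

*Proof.* The slope of $G_s$ is at least $\nu_{s+1}$ below $a_s$ and is zero above it. Hence $g_s(a_s;\lambda)=0$ for $0\le\lambda\le\nu_{s+1}$. If $x_s<a_s$ then $\Gamma_S(x)>0$, and if $x_s>a_s$ then $\Gamma_s(x)>0$. ∎

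**Proof of Proposition 4.2.** Write $b=(b_1,\dots,b_n)$. Let $D_s=b_s$ for $s\ne n$. Let $D_n=b_n+\Delta_n$ with probability $p_n$, and $D_n=b_n$ otherwise. By Lemma A.1, $\operatorname{Reg}^*=0$, while both the mean and $b$ have positive $\operatorname{Reg}$. This settles squared loss.

If $\sum_{s\le n}b_s<M\le\sum_{s\le S}b_s$, then (A.1) with $\lambda=\nu_S$ shows that $b$ minimizes the decision risk at $M$. For any other $M$, take $D_s=b_s$ surely for all $s$. Raising $x_n$ slightly above $b_n$ then costs nothing at $M$ but makes $\operatorname{Reg}$ positive. ∎

**Proof of Theorem 4.1.** A risk minimizer $x$ of (4.1) maximizes each $G_s(y)-\lambda_sy$ over $I_s$. Fix $z\in\mathcal X$ and put $e=x-z$. For every $\lambda\ge0$,

$$g_s(x_s;\lambda)-g_s(z_s;\lambda)=G_s(z_s)-G_s(x_s)+\lambda e_s\le(\lambda-\lambda_s)e_s. \tag{A.2}$$

In particular $g_s(z_s;\lambda)\ge(\lambda_s-\lambda)e_s$. Taking $\lambda=0$ and $\lambda=\nu_{s+1}$ gives

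$$\sum_s\lambda_se_s^+\le\operatorname{Reg}(z),\qquad(\nu_{s+1}-\lambda_s)e_s^-\le\operatorname{Reg}(z)\quad\text{for each }s. \tag{A.3}$$

Put $k_s=1/\gamma_{S-s}$ and $\theta_s=k_s/(1+k_s)$, so that $\lambda_s=\theta_s\nu_{s+1}$. The recursion telescopes to

$$\sum_{s=i}^nk_s=\gamma_{S-i}=1/k_i .$$

Fix $j$. For $s\le\min(j,n)$, let $\tau_s=\nu_{j+1}/\nu_{s+1}$. These numbers lie in $[0,1]$ and are nondecreasing in $s$. The inequalities $\tau-\theta\le\tau(1-\theta)$ and $\theta-\tau\le\theta(1-\tau)$ give

$$(\nu_{j+1}-\lambda_s)e_s\le\frac{\tau_s}{k_s}\,\lambda_se_s^++(1-\tau_s)k_s\,(\nu_{s+1}-\lambda_s)e_s^- .$$

Let $i$ maximize $\tau_s/k_s$. By (A.2) and (A.3), $\Gamma_j(x)-\Gamma_j(z)$ is at most $\operatorname{Reg}(z)$ times

$$\frac{\tau_i}{k_i}+\sum_{s\le\min(j,n)}(1-\tau_s)k_s\ \le\ \frac{\tau_i}{k_i}+\sum_{s<i}k_s+\frac{1-\tau_i}{k_i}\ =\ \gamma_n .$$

Thus $\operatorname{Reg}(x)\le(1+\gamma_n)\operatorname{Reg}(z)$. By Proposition 4.1, the minimum of $\operatorname{Reg}(z)$ over $\mathcal X$ is $\operatorname{Reg}^*$. ∎

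The lower bound uses the following family of laws. Fix $D_S=b_S$ and suppress that coordinate. For $a\in\mathcal X$, let $a^{[s]}$ be the vector $b$ with its $s$th coordinate replaced by $a_s$. For $a\le a'$ in the interior of $\mathcal X$ and $t\in(0,1)^n$, the law $F(a,a',t)$ puts

- mass $p_s(1-t_s)$ on $a^{[s]}$ and mass $p_st_s$ on $a'^{[s]}$, for each $s\le n$;
- mass $p_0=1-\sum_{s\le n}p_s$ on $b$.

Under this law $G_s$ has slope $\nu_{s+1}$ on $(b_s,a_s)$, slope $t_s\nu_{s+1}$ on $(a_s,a'_s)$, and slope zero afterwards. Put $u_s=\nu_{s+1}(a'_s-a_s)$ and $\tau_{sj}=\nu_{j+1}/\nu_{s+1}$. By Proposition 4.1, the forecast $x_s=a_s+\xi_s(a'_s-a_s)$ with $\xi\in[0,1]^n$ has $\operatorname{Reg}(x)=\Psi_t(u,\xi)$, where

$$\Psi_t(u,\xi)=\max_{j\le S}\sum_{s\le\min(j,n)}u_s\Big[(t_s-\tau_{sj})^+(1-\xi_s)+(\tau_{sj}-t_s)^+\xi_s\Big].$$

The same slopes give two more facts for $x\in\mathcal X$. Projecting $x$ onto the box $[a,a']$ does not increase $\operatorname{Reg}$, and

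$$\operatorname{Reg}(x)\ge\nu_{s+1}\operatorname{dist}(x_s,[a_s,a'_s]). \tag{A.4}$$

**Lemma A.2 (A finite factor forces thresholds).** Let $\ell$ be admissible with finite factor $\alpha$. Suppose that $p_0>0$ or that $\ell$ is separable. Then there is $\theta\in[1/\alpha,1-1/\alpha]^n$ such that

$$\Psi_\theta(u,\xi)\le\alpha\,\Psi_\theta(u,\zeta)\qquad\text{for all }u\in\mathbb R_+^n,\ \xi\in\{0,1\}^n,\ \zeta\in[0,1]^n. \tag{A.5}$$

*Proof.* First suppose $p_0>0$. We use standard facts about a finite convex function on an open convex set (Rockafellar, 1970, Theorems 10.4, 23.4 and 25.5). It is locally Lipschitz. Its directional derivative is the support function of its subdifferential. It is differentiable almost everywhere, and its gradient is continuous on the set where it exists.

*Step 1: a region where the loss responds to every coordinate.* Take an open ball whose closure lies in the interior of $\mathcal X$, and let $y$ be its center. By Lemma A.1, $f=\ell(\cdot,y)$ has its unique minimum at $y$. So $f$ has a positive increment along a short segment from $y$ in the positive direction of axis $s$. By continuity the same holds along nearby parallel segments.

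Integrating along these segments shows that $\partial_sf>0$ on a set of positive measure of points $x>y$ in the ball. Choose such a point at which both convex parts of $f$ are differentiable. By continuity of their gradients, $\partial_sf>0$ almost everywhere in a smaller ball contained in $\{x>y\}$.

Repeating this for $s=1,\dots,n$ in nested balls gives a ball $U$ and points $y^1,\dots,y^n$ such that

$$y^s\le a\quad\text{and}\quad\partial_s\ell(a,y^s)>0\qquad\text{for all }s\text{ and almost every }a\in U. \tag{A.6}$$

*Step 2: first-order structure.* We claim that, for almost every $a\in U$ and each $s$, there are $c^s(a)\in\mathbb R^n$ and $\kappa_s(a)\in\mathbb R$ with

$$\ell(a+v,a^{[s]})=\ell(a,a^{[s]})+\langle c^s(a),v\rangle+\kappa_s(a)|v_s|+o(|v|). \tag{A.7}$$

Fix $a_s$, which fixes the function $\ell(\cdot,a^{[s]})$. Restrict its two convex parts to the hyperplane $x_s=a_s$. Both restrictions are differentiable at almost every point of the hyperplane. At such a point both subdifferentials are segments parallel to axis $s$. So the directional derivative has the form stated in (A.7), and the Lipschitz property makes the error uniform over directions. For $n=1$ the form holds automatically.

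The directional derivatives in rational directions are Borel functions of $a$. Hence the set where (A.7) holds is Borel, and Fubini's theorem proves the claim. We also discard the null set where (A.6) fails or where $\ell(\cdot,b)$ or some $\ell(\cdot,y^s)$ is not differentiable.

*Step 3: every coordinate has a kink.* By (A.7), the risk under $F(a,a,t)$ has directional derivative

$$\sum_s\big(A_sv_s^++B_sv_s^-\big)$$

at $a$, where $A_s+B_s=2p_s\kappa_s(a)$. These coefficients do not depend on $t$. By Lemma A.1, $a$ minimizes this risk, so $A_s,B_s\ge0$.

Suppose $A_s=B_s=0$. Remove a small mass from $b$ and renormalize. Lemma A.1 still applies, and optimality of $a$ along axis $s$ forces $\partial_s\ell(a,b)=0$. Next, instead move a small mass from $b$ to $y^s$. Lemma A.1 applies again and forces $\partial_s\ell(a,y^s)=0$. This contradicts (A.6), so $A_s+B_s>0$.

*Step 4: passing to a small scale.* By the theorems of Lusin and Egorov, the remaining points contain a compact set $K$ of positive measure with two properties. All $c^s$ and $\kappa_s$ are continuous on $K$, and the error in (A.7) is uniformly $o(|v|)$ on $K$. Fix a Lebesgue density point $a\in K$, and set $\theta_s=A_s/(A_s+B_s)$.

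Take $u>0$ and $t\in(0,1)^n$ with $t_s\ne\theta_s$ for all $s$. Put $h_s=u_s/\nu_{s+1}$. By density, as $\varepsilon\downarrow0$ there are points $a'\in K$ with $a'=a+\varepsilon h+o(\varepsilon)$. Apply (A.7) at $a$ and at $a'$. Uniformly over bounded $v$, the risk under $F(a,a',t)$ at $a+\varepsilon v$ equals a constant plus $\varepsilon\Lambda(v)+o(\varepsilon)$, where

$$\Lambda(v)=p_0\langle\nabla\ell(a,b),v\rangle+\sum_sp_s\Big[\langle c^s(a),v\rangle+\kappa_s(a)\big((1-t_s)|v_s|+t_s|v_s-h_s|\big)\Big].$$

The function $\Lambda$ is separable. Its slope in $v_s$ is $-B_s$ below $0$, is $(A_s+B_s)(\theta_s-t_s)$ on $(0,h_s)$, and is $A_s$ above $h_s$. So each of its minimizers has $v_s\le0$ if $t_s<\theta_s$, and $v_s\ge h_s$ if $t_s>\theta_s$.

Let $x^\varepsilon$ be a global risk minimizer. Then $\operatorname{Reg}(x^\varepsilon)\le\alpha\operatorname{Reg}^*=O(\varepsilon)$. By (A.4), the vectors $(x^\varepsilon-a)/\varepsilon$ are bounded, so each of their limit points minimizes $\Lambda$. Project $x^\varepsilon$ onto $[a,a']$, divide the factor inequality by $\varepsilon$, and pass to the limit. This gives

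$$\Psi_t(u,\xi)\le\alpha\,\Psi_t(u,\zeta)\quad\text{for all }\zeta\in[0,1]^n,\qquad\text{where }\xi_s=\mathbf 1\{t_s>\theta_s\}. \tag{A.8}$$

By continuity, (A.8) holds for all $u\ge0$.

*Step 5: the thresholds are interior.* Let $u$ be the $s$th unit vector and take $\zeta_s=t_s$. The right side of (A.8) is $\alpha t_s(1-t_s)$. The left side is $1-t_s$ if $t_s>\theta_s$, and $t_s$ if $t_s<\theta_s$. Thus every $t_s\in(\theta_s,1)$ is at least $1/\alpha$, and every $t_s\in(0,\theta_s)$ is at most $1-1/\alpha$. So $\theta_s\in[1/\alpha,1-1/\alpha]$. Letting each $t_s$ tend to $\theta_s$ from the side prescribed by $\xi_s$ proves (A.5).

Finally, suppose $\ell$ is separable and $p_0\le0$. The risk and the regret then depend only on the marginals. Because $p_s<1$, each signed measure used above has probability marginals. Replace it by the product of its marginals, and the proof applies unchanged. ∎

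**Proof of Theorem 4.2.** We may assume $\alpha=\alpha(\ell)<\infty$. Take $\theta$ from Lemma A.2. The inequality $1/\alpha\le1-1/\alpha$ proves (i).

In (ii) we have $\sum_sp_s\le n/S<1$, so the lemma applies. Also $\tau_{sj}\le\rho^{s-j}$ for $s\le j$. Put $k_s=\theta_s/(1-\theta_s)$ and $K_j=k_1+\dots+k_j$. Fix $j\le n$ and choose

$$u_s=\frac1{1-\theta_s}\ \ (s<j),\qquad u_j=\frac1{\theta_j(1-\theta_j)},\qquad u_s=0\ \ (s>j).$$

For the comparator, take $\zeta_s=1$ for $s\ne j$ and $\zeta_j=\theta_j$. At price index $i$, a term with $s<j$ is $u_s(\tau_{si}-\theta_s)^+\le\tau_{si}$. The term with $s=j$, if present, is at most $1$. Hence

$$\Psi_\theta(u,\zeta)\le\rho/(\rho-1).$$

Now take $\xi_j=1$ and all other $\xi_s=0$. Using price index $j$, and $u_s\le\alpha$ for $s<j$, we get

$$\Psi_\theta(u,\xi)\ge\sum_{s<j}u_s(\theta_s-\tau_{sj})+\frac1{\theta_j}\ \ge\ 1+K_{j-1}+\frac1{k_j}-\frac{\alpha}{\rho-1}.$$

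For $j=n$ we may also take $\xi=0$. Price index $S$ then gives $\Psi_\theta(u,0)\ge1+K_n$. Define

$$H=\max\Big\{K_n,\ \max_{j\le n}\big(K_{j-1}+1/k_j\big)\Big\}.$$

Inequality (A.5) yields $\alpha(\rho+1)/(\rho-1)\ge1+H$.

It remains to show $H\ge\gamma_n$. Put $y_j=H-K_j$. Then $y_n\ge0$ and $y_{j-1}\ge1/k_j>0$, so

$$y_j=y_{j-1}-k_j\le y_{j-1}-1/y_{j-1}.$$

The map $y\mapsto y-1/y$ is increasing on $(0,\infty)$. Induction therefore gives $y_{n-i}\ge\gamma_i$, and in particular $H=y_0\ge\gamma_n$. ∎

**Proof of Proposition 4.3.** Group the indices $s\le n$ into $m$ tiers by $\lfloor\log_2\nu_{s+1}\rfloor$.

For the lower bound, Lemma A.2 gives $\alpha\ge2$. Set $u_s=1$ for one index in each tier and $u_s=0$ otherwise. Then $\Psi_\theta(u,0)\ge m/\alpha$, while $\Psi_\theta(u,\mathbf 1)\le1+1+\frac12+\frac14+\dots=3$. So $3\alpha^2\ge m$.

For the upper bound, put $\theta=1/(4\sqrt m)$ and use (A.2) with $\lambda_s=\theta\nu_{s+1}$. By (A.3), the indices with $e_s>0$ add at most $\operatorname{Reg}(z)/\theta$ to $\Gamma_j(x)-\Gamma_j(z)$. An index with $e_s<0$ adds at most $\theta\nu_{s+1}|e_s|$. If $i$ is the largest index in its tier, then

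$$g_s(z_s;\nu_{i+1})\ge(\nu_{i+1}-\lambda_s)|e_s|\ge\nu_{s+1}|e_s|/4 .$$

So the indices with $e_s<0$ in that tier add at most $4\theta\,\Gamma_i(z)$ in total. The factor is at most $1+1/\theta+4m\theta=1+5\sqrt m$. ∎

**Proof of Proposition 4.4.** For $y\in I_s$ and $0\le\lambda\le\nu_{s+1}$,

$$g_s(y;\lambda)=\max_{z\in I_s}\int_y^z\big(\nu_s\mathbb P(D_s>v)-\lambda\big)\,dv .$$

Replacing the distribution function $F_s$ by its empirical version $\hat F_s$ changes this by at most $\nu_s\int_{I_s}|\hat F_s-F_s|$. That bound has expectation at most $\nu_s\Delta_s/(2\sqrt N)$. Sum over $s$, and apply the result at $\hat x$ and at a minimax forecast. ∎

# Appendix B. Proofs of Results in Chapter 5

**Proof of Proposition 5.1.** The definition of $c$ gives

$$\Gamma_2(x)=\nu_1\mathbb E(D_1-x)^+,\qquad\Gamma_1(x)=\Gamma_2(x)+\nu_2(x-c).$$

Suppose $x\le c$. Proposition 4.1 gives $\operatorname{Reg}(x)\le\Gamma_2(x)$, and letting $M\to\infty$ gives equality. This covers $x=\mathbb ED_1\le c$, and it shows $\operatorname{Reg}(x)\ge\operatorname{Reg}(c)$.

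Suppose $x>c$, and take $M=c$. The induced allocation is $(c,0)$. The allocation $(z_p,c-z_p)$ is better by

$$G_1(z_p)+\nu_2(c-z_p)-G_1(c)=\Gamma_1(c)=\operatorname{Reg}(c).\qquad∎$$

**Proof of Proposition 5.2.** The function $W$ is continuous, concave and nondecreasing, with $W(0)=0$. The case $W\equiv0$ is trivial. Otherwise normalize $M_0=1$ and $W(1)=1$. Note that $\sigma=1+(L-1)/\sigma$.

For $y\in[1,L]$, let $z$ be an optimal allocation of capacity $y$, and use its first $n$ coordinates as the forecast. At $M\ge y$ the value is at least $W(y)$. At $M\le y$ the induced allocation satisfies $q\le z$. Each $G_s$ is subadditive, so

$$\Phi(q)\ge\Phi(z)-\Phi(z-q)\ge W(y)-W(y-M).$$

The right side is convex in $M$ and vanishes at $0$. For $M\in[1,y]$ it is therefore at least $Mf(y)\ge W(M)f(y)$, where $f(y)=W(y)-W(y-1)$.

If $f(L)\ge1/\sigma$, take $y=L$. Otherwise, since $f(1)=1$, we can choose $y$ with $f(y)=1/\sigma$. Beyond $y$ the slope of $W$ is at most $1/\sigma$. Hence $W(L)/W(y)\le1+(L-1)/\sigma=\sigma$.

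For sharpness, take $S=2$ and a small $\varepsilon>0$. Let $D_2=\varepsilon$ surely, with $\nu_2=1/\sigma+(1-1/\sigma)/\varepsilon$. Choose $\nu_1>\nu_2$. Let $D_1=L$ with probability $1/(\sigma\nu_1)$, and $D_1=0$ otherwise. Then $W(1)=1$ and $W(L)=\sigma$. A forecast $x\ge1$ earns $1/\sigma$ at $M=1$. A forecast $x<1$ earns at most $1+\varepsilon/\sigma$ at $M=L$. Let $\varepsilon\to0$. ∎

**Proof of Proposition 5.3.** Put $\omega_t=1/(\kappa+T)$ for $t<T$ and $\omega_T=(\kappa+1)/(\kappa+T)$. These weights sum to one. Let $C_t=B^1+\dots+B^t$, and let $Q^t$ be the cumulative allocation through period $t$.

Realized demand is served as early as possible. Summation by parts then gives the expected value $\sum_t\omega_t\Phi(Q^t)$, up to a constant. Since $\Phi$ is separable and concave, optimal allocations for $C_1\le\dots\le C_T$ can be chosen nested, by assigning capacity in order of marginal value. So the optimum is $\sum_t\omega_tW(C_t)$.

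The forecast gives $Q^t=q(x,C_t)$, and its regret is $\sum_t\omega_t\operatorname{reg}_{C_t}(x)$. This is at most $\operatorname{Reg}(x)$, and it equals $\operatorname{reg}_M(x)$ for the capacity vector $(M,0,\dots,0)$. The same identity for deterministic demand proves the statement about the decision loss. ∎

# References

[T] The source thesis, on decision-focused learning for contextual multi-period operating-room capacity allocation. Its author and title are omitted from the available copy.

Agarwal, A., and Zhang, T. (2022). Minimax regret optimization for robust machine learning under distribution shift. *COLT*.

Disser, Y., Klimm, M., Megow, N., and Stiller, S. (2017). Packing a knapsack of unknown capacity. *SIAM Journal on Discrete Mathematics* 31.

Donti, P., Amos, B., and Kolter, J. Z. (2017). Task-based end-to-end model learning in stochastic optimization. *NeurIPS*.

Elmachtoub, A. N., and Grigas, P. (2022). Smart "predict, then optimize". *Management Science* 68.

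Er, C., and Liu, M. (2025). Decision-focused bias correction for fluid approximation. arXiv:2512.15726.

Finocchiaro, J., Frongillo, R., and Waggoner, B. (2021). Unifying lower bounds on prediction dimension of convex surrogates. *NeurIPS*.

Fissler, T., and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. *Annals of Statistics* 44.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association* 106.

Homem-de-Mello, T., Valencia, J., Lagos, F., and Lagos, G. (2024). Forecasting outside the box: Application-driven optimal pointwise forecasts for stochastic optimization. arXiv:2411.03520.

Kou, S., and Peng, X. (2016). On the measurement of economic tail risk. *Operations Research* 64.

Littlewood, K. (1972). Forecasting and control of passenger bookings. *AGIFORS Symposium Proceedings* 12.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

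Rockafellar, R. T., and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26.

Schutte, N., Veviurko, G., Postek, K., and Yorke-Smith, N. (2025). Sufficient decision proxies for decision-focused learning. arXiv:2505.03953.

Weber, S. (2006). Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance* 16.
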